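# The Algorithmic Complexity of Large Margin Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computational power of the support vector machine (SVM), viewed as a primitive operation on data with an inverse polynomial margin. We show that every Boolean circuit of size $s$ can be converted into a data set whose cardinality, dimension and inverse margin are $s^{O(\log\log s)}$, in such a way that every separating hyperplane reveals the output of the circuit. Earlier methods give an exponent of order $\log s/\log\log s$. Thus large margin separation is almost complete for polynomial time. If circuit evaluation requires space $s^{\Omega(1)}$, then separating data of size $M$ and margin $1/M$ requires parallel time $M^{\Omega(1/\log\log M)}$. The proof is based on a code whose distance can be certified by a small linear program, using a discrete form of Rolle's theorem. We give applications to learning, to soft margin and polynomial kernel SVM, and to matrix games.

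## 1. Introduction

This paper concerns the algorithmic component of the complexity of statistical learning. Kon (2012) analyzes SVM algorithms within information-based complexity (Traub, Wasilkowski and Woźniakowski, 1988). He separates the cost of obtaining data from that of processing them, and proposes treating the computation of a linear separator as a primitive operation of unit cost. His SVM estimates concern the information component. We ask how much computation this primitive contains.

The interesting case is that of a large margin $\gamma$, where the problem is easy by the usual standards. The perceptron algorithm needs at most $\gamma^{-2}$ updates, so $O(\gamma^{-2}\epsilon^{-1})$ random examples suffice for error $\epsilon$. These examples can be collected in one parallel step. We show that the processing of such data can nevertheless encode an arbitrary sequential computation of almost polynomial length.

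### 1.1 Parallel complexity notions in learning theory

**Large margins:** Following Freund (1995), Long and Servedio (2013) ask whether halfspaces with margin $\gamma$ can be learned in polylogarithmic time on polynomially many processors. They obtain parallel time about $1/\gamma$. Lower bounds are known for algorithms restricted to an oracle, both in boosting (Long and Servedio, 2013; Karbasi and Larsen, 2024) and in convex optimization (Nemirovski, 1994). These do not apply to an algorithm which is given the data in full.

**Linear programming:** Linear programming is P-complete (Dobkin, Lipton and Reiss, 1979). In the standard reduction an error can double at each gate, so the resulting margin is exponentially small.

Interactive proofs do better. Fortnow and Lund (1993) give public coin verifiers for P which use polynomial time and space $O(\log^2 s/\log\log s)$. Writing the resulting game as a linear program gives size and inverse accuracy $s^{O(\log s/\log\log s)}$. This is the best earlier bound known to us. Kalai, Raz and Regev (2016) obtain quasi-polynomial reductions to approximate linear programming from no-signaling proofs.

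The logarithmic space verifier of Goldwasser, Kalai and Rothblum (2015) receives polynomials with many coefficients, which must be fixed before an evaluation point is disclosed. We know of no way to express this by a linear program of polynomial size.

### 1.2 Results and method

Our main result, Theorem 5.2, reduces the exponent to $O(\log\log s)$. The training points depend only on the circuit, and its input enters only through the labels. Every affine function which fits the data classifies one fixed test point according to the output.

For data of size $M$ and margin $1/M$, the resulting conditional lower bound on parallel time is $M^{\Omega(1/\log\log M)}$. The Fortnow–Lund verifier gives $2^{\Omega(\sqrt{\log M\log\log M})}$ under the same hypothesis. Either bound excludes polylogarithmic time, and ours comes close to the polynomial upper bound.

We do not obtain a polynomial reduction, so P-completeness itself remains open. Our lower bounds for learning concern inverse polynomial error, and do not cover unrestricted hypotheses.

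**Method:** As in Kalai, Raz and Rothblum (2014), we prevent errors from doubling by following a single event: that a random fingerprint of the computation so far is correct. We need a small family of fingerprints whose failure probability is polynomially small, and this must be provable from inequalities on a few variables at a time.

We use values of integer polynomials. The bound on the number of real zeros of a polynomial has a local proof, by Rolle's theorem, which needs only signs. Signs of long integers can in turn be read from fingerprints of their prefixes. This reduces the problem for strings of length $m$ to that for length about $\sqrt m$, giving $\log\log s$ levels of recursion.

Several ingredients have precedents. Our linear program is a relaxation of the type of Sherali and Adams (1990). Comparison of integers by prefix fingerprints is used in communication complexity (Nisan, 1993). Integer polynomials in the binomial basis are used for tree codes by Cohen, Haeupler and Schulman (2018). Composition repeated about $\log\log s$ times appears in Dinur, Harsha and Kindler (2015). The new step is the local proof of distance in Section 4.

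## 2. Notation and definitions

### 2.1 Data, algorithm, margin

Let $G_1$ be the space of affine functions on $\mathbb R^d$. A function $g\in G_1$ *separates* data $\{(\mathbf x_i,y_i)\}$, with $y_i=\pm1$, if $y_ig(\mathbf x_i)>0$ for all $i$.

**Definition 2.1:** A data set has *grade* $M$ if its cardinality and dimension are at most $M$, its points are nonzero integer vectors with entries bounded by $M$ in absolute value, and some unit vector $\mathbf w$ satisfies

$$y_i\,\mathbf w\cdot\mathbf x_i\ \ge\ \frac1M\max_j|\mathbf x_j|\qquad\text{for all } i.$$

The *separation problem* is to find a separating $g\in G_1$ for data of grade $M$.

A *circuit of size $s$* has nodes $1,\dots,s$. Each is an input bit or a Boolean function of at most two earlier nodes, and the last is the output. Logarithms are to base 2. Constants, including those in $O(\cdot)$, are absolute.

### 2.2 Registers and local expectations

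A *register* is a variable with a finite range $\{0,\dots,q-1\}$. A *bit* is a register with $q=2$. A *word* is a list of bits, read as an integer with the most significant bit first. A *rule* is a condition on at most five registers, and $\mathrm{fail}(R)$ is the indicator that the rule $R$ is violated. A *system* is a finite set of registers and rules. A *solution* is an assignment obeying all the rules.

A function is *local* if it depends on at most eleven registers. Let $\mathcal J$ be the linear span of the local functions.

**Definition 2.2:** A *$\delta$-expectation* is a linear functional $E$ on $\mathcal J$ such that $E1=1$, $Ef\ge0$ for every non-negative local $f$, and $E\,\mathrm{fail}(R)\le\delta$ for every rule $R$.

Such a functional need not come from a probability distribution. In all estimates we fix a $\delta$-expectation and a solution. We write $X^*$ for the value of $X$ in that solution, and $[X]$ for the indicator of $X\ne X^*$.

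**Weights:** A *$k$-weight* is a convex combination of indicator functions, each depending on at most $k$ registers. If $F$ is a $k$-weight, so is $1-F$. If $F'$ is a $j$-weight, then $FF'$ is a $(j+k)$-weight.

We use two facts without further comment, both for $j+k\le11$. First, $0\le E(FF')\le EF'$. Second, if $f\le f'$ are functions of the same $j$ registers, then $E(Ff)\le E(Ff')$. Both follow by expanding the convex combinations.

## 3. Local proofs of correctness

### 3.1 Preliminaries

**Lemma 3.1:** *Let $X_1,\dots,X_m$ be bits, $Y$ a word of $b$ bits, and $A_1,\dots,A_m$ integers. The relation $Y\equiv\sum_jA_jX_j \pmod{2^b}$ can be expressed using $O(bm)$ additional registers, with values at most $2m$, and $O(bm)$ rules. For every 2-weight $F$ and every bit $Y_i$ of $Y$,*

$$E(F[Y_i])\le b\sum_jE(F[X_j])+b(m+2)\delta .$$

**Proof:** Reduce the $A_j$ modulo $2^b$ and add by columns, starting with the least significant. A counter begins each column at the incoming carry. For $j=1,\dots,m$ it is increased by $X_j$ times the current digit of $A_j$. Its final parity is the digit of $Y$, and half its value, rounded down, is the next carry. It never exceeds $2m$.

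Use a register for each successive counter value and a rule for each step, at most $b(m+2)$ rules in all. Each rule $R$ determines a register $C'$ from the preceding counter $C$ and at most one $X_j$. Thus

$$[C']\le[C]+[X_j]+\mathrm{fail}(R),$$

with absent terms omitted. Multiply by $F$ and sum along the chain leading to $Y_i$. Each $X_j$ occurs at most $b$ times. □

For words $U,V,W$ of $b$ bits, the *addition rules* for $U+V=W$ use carry bits $c_1,\dots,c_{b-1}$ and constants $c_0=c_b=0$. The rule $R_i$ is the usual relation among $c_{i-1}$, $c_i$ and the three digits in the $i$th column from the right.

**Lemma 3.2:** *Prescribe values $\bar Y$ for some of the bits $Y$ of $U,V,W$, so that no triple with $U+V=W$ has all these values. If the system contains the addition rules, then for every 6-weight $F$,*

$$EF\le b\delta+\sum_{Y\ \mathrm{prescribed}}E\big(F\,\mathbf 1\{Y\ne\bar Y\}\big).$$

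**Proof:** Let $\Gamma_i$ be the set of carries which can result from filling in the lowest $i$ columns according to the prescription and the laws of addition. Then $\Gamma_0=\{0\}$ and $0\notin\Gamma_b$. We have the following inequality on five registers:

$$\mathbf 1\{c_{i-1}\in\Gamma_{i-1}\}\le\mathbf 1\{c_i\in\Gamma_i\}+\mathrm{fail}(R_i)+\sum_Y\mathbf 1\{Y\ne\bar Y\},$$

where $Y$ runs over the prescribed bits in column $i$. Multiply by $F$ and sum over $i$. □

### 3.2 Checks

**Definition 3.3:** A *check* for a string of bits $X_1,\dots,X_m$ is a set of additional registers and rules, satisfiable for every value of the string, together with a nonempty list of registers called *fingerprints*. Its *agreement* is the 1-weight

$$\chi=\text{the average of }1-[G]\text{ over the fingerprints }G.$$

For $K,\kappa\ge1$ it is a *$(K,\kappa)$-check* if, for every system containing it, every solution and every $\delta$-expectation,

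$$E(\chi[X_j])\le\kappa\delta\qquad\text{for all }j,\tag{3.1}$$

$$E(F(1-\chi))\le K\Big(\delta+\sum_jE(F[X_j])\Big)\qquad\text{for all 2-weights }F.\tag{3.2}$$

Thus $\chi$ serves as an indicator that the whole string is correct.

Call a string $U_1,\dots,U_b$ *checked* if each prefix $U_1,\dots,U_j$ has a $(K,\kappa)$-check. Write $\chi_j$ for the agreement of this check, and put $\chi_0=1$.

**Lemma 3.4:** *For a checked string, $1\le j\le b$, and every 4-weight $F$,*

$$\Big|E\Big(F\big(\chi_j-\chi_{j-1}(1-[U_j])\big)\Big)\Big|\le5bK\kappa\delta .$$

**Proof:** Put $B=\chi_{j-1}(1-[U_j])$. Then

$$\chi_j-B=\chi_j(1-\chi_{j-1})+\chi_j\chi_{j-1}[U_j]-B(1-\chi_j).$$

The three products are 3-weights, so it suffices to bound their expectations without $F$.

The first vanishes if $j=1$. Otherwise apply (3.2) for the shorter prefix with weight $\chi_j$, and then (3.1). This gives at most $K(\delta+b\kappa\delta)\le2bK\kappa\delta$.

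The second is at most $\kappa\delta$ by (3.1).

For the third, apply (3.2) for the longer prefix with weight $B$. Since $B[U_j]=0$ and $E(B[U_i])\le\kappa\delta$ for $i<j$, we again get at most $2bK\kappa\delta$. □

### 3.3 Signs

For a checked word $U$ of $b$ bits, define

$$\pi_U^0=\chi_b,\qquad \pi_U^{+1}=\sum_{j:\,U_j^*=0}\chi_{j-1}[U_j],\qquad \pi_U^{-1}=\sum_{j:\,U_j^*=1}\chi_{j-1}[U_j].$$

These represent the three possible signs of $U-U^*$, as determined by the first incorrect bit. Each is a sum of at most $b$ 2-weights.

Associate with $U$ a formal variable $\sigma_U\in\{-1,0,1\}$. For a function $f$ of three signs, put

$$\langle f(\sigma_U,\sigma_V,\sigma_W)\rangle=\sum_{\alpha,\beta,\gamma}f(\alpha,\beta,\gamma)\,E\big(\pi_U^\alpha\pi_V^\beta\pi_W^\gamma\big),$$

and similarly for fewer words. For each fixed list of words this is integration against a non-negative measure. Set

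$$\eta=b^4K\kappa\delta .$$

A pattern $(\alpha,\beta,\gamma)$ is *possible* if it equals $(\operatorname{sgn}u,\operatorname{sgn}v,\operatorname{sgn}(u+v))$ for some real $u,v$.

**Lemma 3.5:** *(a) If $|f|\le2$, then enlarging the list of words used to compute $\langle f\rangle$, to at most three, changes it by $O(\eta)$. In particular each of these measures has mass $1+O(\eta)$.*

*(b) If the system contains the addition rules for $U+V=W$, then each impossible pattern has measure at most $4\eta$.*

**Proof:** We have

$$\pi_U^0+\pi_U^{+1}+\pi_U^{-1}-1=\sum_{j=1}^b\big(\chi_j-\chi_{j-1}(1-[U_j])\big).$$

A product of at most two other $\pi$'s is a sum of at most $b^2$ 4-weights. By Lemma 3.4, its product with the above expression has expectation at most $5\eta$ in absolute value. This proves (a).

For (b), expand $\pi_U^\alpha\pi_V^\beta\pi_W^\gamma$ into at most $b^3$ 6-weights, and let $F$ be one of them. For each factor $\chi_{j-1}[U_j]$ of $F$, prescribe the correct values for $U_1,\dots,U_{j-1}$ and the incorrect value for $U_j$. For a factor $\chi_b$, prescribe the correct values for the whole word. Do the same for $V$ and $W$.

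Words obeying this prescription differ from $U^*,V^*,W^*$ by amounts with signs $\alpha,\beta,\gamma$. Since $U^*+V^*=W^*$ and the pattern is impossible, they cannot satisfy $U+V=W$.

Apply Lemma 3.2. A bit prescribed to be incorrect contributes zero. A bit prescribed to be correct contributes at most $\kappa\delta$, by (3.1). Hence $EF\le b\delta+3b\kappa\delta\le4b\kappa\delta$. □

## 4. A scaled family of checks

### 4.1 Construction

Fix an integer $\lambda\ge2$, and put

$$T=2^\lambda,\qquad\delta=1/T,\qquad m_l=4\cdot2^{2^l}\lambda .$$

We construct a check of *level $l$* for strings of at most $m_l$ bits, with constants $(K_l,\kappa_l)$.

**Level zero:** Use a single fingerprint $G$ holding the entire string, so that $G$ has at most $T^8$ values. The rule $R_j$ states that its $j$th digit is $X_j$. Then $(1-[G])[X_j]\le\mathrm{fail}(R_j)$.

Also, $[G]$ is at most the number of incorrect digits of $G$, and the indicator that digit $j$ is incorrect is at most $[X_j]+\mathrm{fail}(R_j)$. So we may take $\kappa_0=1$ and $K_0=m_0$.

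**The next level:** Put $h=2\cdot2^{2^l}$ and $b=m_l$, so that

$$b=2h\lambda,\qquad m_{l+1}=h^2\lambda\le b^2 .$$

Pad the given string to length $m_{l+1}$ with new bits, each having the rule that it is zero. Cut it into $h$ words $z_0,\dots,z_{h-1}$ of $h\lambda$ bits. For $0\le k\le h$ and $0\le t\le T$, define

$$p_k(t)=\sum_{i=k}^{h-1}z_i\binom t{i-k}.\tag{4.1}$$

Then $p_h=0$ and $0\le p_k(t)<2^{h\lambda}T^h=2^b$. The polynomial $p_k$ is the $k$th difference of $p_0$, so

$$p_k(t)+p_{k+1}(t)=p_k(t+1),\tag{4.2}$$

and Newton's formula at the point $t$ gives

$$z_i=p_i(0)=\sum_{k=i}^{h-1}\binom{-t}{k-i}\,p_k(t).\tag{4.3}$$

Introduce a word $P_{k,t}$ of $b$ bits for each $p_k(t)$, and add the following.

1. For $k<h$, express (4.1) by Lemma 3.1, as an integer linear form in the bits of the string. Require each bit of $P_{h,t}$ to be zero.
2. For $k<h$ and $t<T$, impose the addition rules for (4.2).
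3. For every $t$ and $i$, express (4.3) by Lemma 3.1, as an integer linear form in the $hb$ bits of $P_{0,t},\dots,P_{h-1,t}$.
4. Give every prefix of every $P_{k,t}$ a check of level $l$.

These rules can be satisfied for every value of the string. The fingerprints of the new check are those of the checks for the full words $P_{0,t}$, $0\le t<T$. Writing $\pi_{k,t}^\alpha$ and $\sigma_{k,t}$ for the quantities attached to $P_{k,t}$, the new agreement is

$$\chi=\frac1T\sum_{t=0}^{T-1}\pi_{0,t}^0 .$$

### 4.2 Error estimates

**Lemma 4.1:** *We may take $K_{l+1}=Cb^4K_l$ and $\kappa_{l+1}=Cb^9K_l\kappa_l$.*

**Proof:** To prove (3.2), apply it at level $l$ to $P_{0,t}$, and then apply Lemma 3.1 to each bit of that word. Each padding bit $Y$ has $E[Y]\le\delta$. We obtain

$$E\big(F(1-\pi_{0,t}^0)\big)\le K_l\Big(b^2\sum_jE(F[X_j])+O(b^4\delta)\Big).$$

Averaging over $t$ gives the bound for $K_{l+1}$.

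We prove (3.1) in three steps, with $\eta=b^4K_l\kappa_l\delta$. A bar denotes the average over $0\le t<T$.

*Step 1: there are few sign changes.* Put

$$v_{k,t}=\langle|\sigma_{k,t+1}-\sigma_{k,t}|\rangle,\qquad q_{k,t}=\langle\sigma_{k,t}\,\sigma_{k+1,t}\rangle .$$

Every possible pattern satisfies $|\gamma-\alpha|=\beta(\gamma-\alpha)$, since a sign can move only in the direction of the increment. By (4.2) and Lemma 3.5, for $k<h$,

$$v_{k,t}=\langle\sigma_{k,t+1}\,\sigma_{k+1,t}\rangle-q_{k,t}+O(\eta).$$

For all values of the three signs involved, we also have

$$\sigma_{k,t+1}\sigma_{k+1,t}\le\sigma_{k,t+1}\sigma_{k+1,t+1}+|\sigma_{k+1,t+1}-\sigma_{k+1,t}| .$$

Hence, by Lemma 3.5(a),

$$v_{k,t}\le v_{k+1,t}+q_{k,t+1}-q_{k,t}+O(\eta).\tag{4.4}$$

This is our form of Rolle's theorem. On averaging over $t$, the $q$ terms telescope. Since $|q_{k,t}|\le1+O(\eta)$ and $1/T\le\eta$, we get $\bar v_k\le\bar v_{k+1}+O(\eta)$.

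The bits of $P_{h,t}$ are required to vanish, so $\langle|\sigma_{h,t}|\rangle\le b\delta$ and $\bar v_h=O(\eta)$. Therefore

$$\bar v_k=O(h\eta)\qquad(0\le k\le h).\tag{4.5}$$

*Step 2: agreement passes to all differences.* For $1\le k<h$, put

$$a_{k,t}=\big\langle\mathbf 1\{\sigma_{0,t}=0,\ \sigma_{k,t}\ne0\}\big\rangle .$$

Every possible pattern satisfies $\mathbf 1\{\alpha=0,\beta\ne0\}\le|\gamma-\alpha|$. Thus for $0\le k<h$,

$$\big\langle\mathbf 1\{\sigma_{k,t}=0,\ \sigma_{k+1,t}\ne0\}\big\rangle\le v_{k,t}+O(\eta).$$

This bounds $a_{1,t}$. A union bound for the three words $P_{0,t},P_{k,t},P_{k+1,t}$ gives $a_{k+1,t}\le a_{k,t}+v_{k,t}+O(\eta)$. By (4.5), $\bar a_k=O(h^2\eta)$.

Let $Y$ be a bit of $P_{k,t}$ with $1\le k<h$. By Lemma 3.5(a), and (3.1) at level $l$,

$$E(\pi_{0,t}^0[Y])\le E\big(\pi_{0,t}^0(1-\pi_{k,t}^0)\big)+E(\pi_{k,t}^0[Y])\le a_{k,t}+O(\eta).\tag{4.6}$$

For $k=0$ the left side is at most $\kappa_l\delta$ directly.

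*Step 3: the differences determine the string.* Apply Lemma 3.1 to (4.3), with the weight $F=\pi_{0,t}^0$. For every bit $X_j$ of the string,

$$E(\pi_{0,t}^0[X_j])\le b\sum_YE(\pi_{0,t}^0[Y])+b(hb+2)\delta,$$

where $Y$ runs over the bits of $P_{0,t},\dots,P_{h-1,t}$. Average over $t$ and use (4.6). Since $h\le b$,

$$E(\chi[X_j])=O(b\cdot hb\cdot h^2\eta)=O(b^9K_l\kappa_l\delta).\qquad\square$$

### 4.3 Complexity estimates

Let $S_l$ bound the number of registers and rules in a check of level $l$. The construction gives

$$S_{l+1}\le(T+1)(h+1)\big(bS_l+O(b^3)\big)\le CTm_l^4S_l .$$

Now $\log m_l=2^l+\log(4\lambda)$. Taking logarithms here and in Lemma 4.1, and summing the resulting series, we have

**Theorem 4.2:** *Every string of at most $m_l$ bits has a $(K_l,\kappa_l)$-check with*

$$\log K_l=O\big(2^l+(l+1)\log\lambda\big),\qquad \log\kappa_l=O\big(2^l+(l+1)^2\log\lambda\big),$$

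$$\log S_l\le l\lambda+O\big(2^l+(l+1)\log\lambda\big).$$

*Its registers have at most $\max(T^8,O(m_l))$ values.*

Each level multiplies the size by $T$. However, $T$ enters the error constants only through $\lambda=\log T$, because all estimates were averaged over $t$. We can therefore make $K_l\kappa_l\delta$ small by increasing $T$.

## 5. SVM: Simulation of circuits

### 5.1 Correctness of a computation

Fix a circuit of size $s\ge16$ and an input. Take $l=\lceil\log\log s\rceil$, so that $m_l\ge s$ and $2^l\le2\log s$. Take $\lambda=\lceil C_0\log s\rceil$. By Theorem 4.2,

$$\log(K_l\kappa_l)=O\big((1+\log C_0)\log s\big).$$

Writing $K=K_l$ and $\kappa=\kappa_l$, we can thus fix $C_0$ so large that

$$9s^2K\kappa\delta\le1/4\tag{5.1}$$

and all registers have at most $T^8$ values.

Form a system with a bit $X_j$ for each node. Each gate has the rule that it is computed correctly. Each input node has an *input rule* giving its value. Give every prefix of $X_1,\dots,X_s$ a check of level $l$. This system has $s^{O(\log\log s)}$ registers and rules. It has a solution, in which $X_j^*$ is the true value of node $j$.

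**Lemma 5.1:** *Every $\delta$-expectation for this system satisfies $E[X_s]\le1/4$.*

**Proof:** If node $j$ is incorrect, then its rule fails or one of its at most two predecessors is incorrect. By (3.1),

$$E(\chi_{j-1}[X_j])\le\delta+2\kappa\delta .$$

Lemma 3.4, with $b=s$ and $F=1$, now gives

$$E\chi_j\ge E\chi_{j-1}-8sK\kappa\delta .$$

Thus errors add from one gate to the next, and $E(1-\chi_s)\le8s^2K\kappa\delta$. Finally,

$$E[X_s]\le E(1-\chi_s)+E(\chi_s[X_s])\le9s^2K\kappa\delta,$$

and (5.1) applies. □

### 5.2 Construction of the data

The space $\mathcal J$ has a basis consisting of the products $\prod_{X\in I}\mathbf 1\{X=a_X\}$, where $|I|\le11$ and all $a_X\ne0$. Its dimension $d$ is $s^{O(\log\log s)}$. For $f\in\mathcal J$, let $\mathbf x(f)\in\mathbb R^d$ be $T$ times the coefficient vector of $f$.

We use the following training points $\mathbf x(f)$.

1. For each assignment of values to at most eleven registers, $f$ is its indicator and the label is $+1$. This includes $f=1$.
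2. For each rule $R$ other than an input rule, $f=\delta-\mathrm{fail}(R)$ and the label is $+1$.
3. For each input node $j$, we use $f=X_j-\delta$ and $f=X_j-1+\delta$. Both have label $+1$ if the input bit is 1, and $-1$ otherwise.

With each example $(\mathbf x,y)$ we also include $(-\mathbf x,-y)$. The test point is $\mathbf x_0=\mathbf x(X_s-\frac12)$.

**Theorem 5.2:** *There is a constant $C$ with the following property. For every circuit of size $s\ge16$, put $M=\lceil s^{C\log\log s}\rceil$. There are points $\mathbf x_0,\dots,\mathbf x_n$, depending only on the circuit, and labels $y_1,\dots,y_n$, each depending on at most one input bit. For any input, put $y_0=1$ if the output is 1, and $y_0=-1$ otherwise. Then:*

*(a) The data $\{(\mathbf x_i,y_i)\}_{i=0}^n$ have grade $M$.*

*(b) Every $g\in G_1$ which separates $\{(\mathbf x_i,y_i)\}_{i=1}^n$ satisfies*

$$y_0\,g(\mathbf x_0)\ \ge\ \min_{1\le i\le n}y_i\,g(\mathbf x_i)\ >\ 0 .$$

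*(c) The points and the labels $y_1,\dots,y_n$ can be computed in space $O(\log M)$.*

**Proof:** (a) There are $s^{O(\log\log s)}$ points. Each function $f$ used is local and bounded by 1, with values in $T^{-1}\mathbb Z$. Its coefficients are alternating sums of at most $2^{11}$ of its values. So $\mathbf x(f)$ has integer entries bounded by $2^{11}T$.

Consider the random assignment which equals the solution with probability $1-\delta/2$ and is otherwise uniform. Let $\mathbf w$ list the means of the basis functions. Then $|\mathbf w|\le\sqrt d$, and $\mathbf w\cdot\mathbf x(f)$ is $T$ times the mean of $f$.

Each assignment to at most eleven registers has probability at least $\delta T^{-88}/2$. Each rule fails with probability at most $\delta/2$, and the same bound holds for the event $X_s\ne X_s^*$. Hence $y_i\mathbf w\cdot\mathbf x_i\ge T^{-88}/2$ for all $i\ge0$. Since $|\mathbf x_i|\le2^{11}T\sqrt d$, the normalized margin is at least $2^{-12}T^{-89}/d$.

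(b) Write $g(\mathbf x)=\mathbf w\cdot\mathbf x+w_0$, and let $\nu>0$ be the minimum in (b). By the symmetry of the training data,

$$y_i\,\mathbf w\cdot\mathbf x_i\ge|w_0|+\nu\qquad(1\le i\le n).\tag{5.2}$$

In particular $\omega=\mathbf w\cdot\mathbf x(1)>0$. Define $Ef=\mathbf w\cdot\mathbf x(f)/\omega$.

The points of type 1 show that $E$ is non-negative on non-negative local functions. Those of types 2 and 3 show that $E\,\mathrm{fail}(R)\le\delta$ for every rule. So $E$ is a $\delta$-expectation, and Lemma 5.1 gives $y_0\mathbf w\cdot\mathbf x_0\ge\omega/4$.

For a point of type 2, (5.2) gives $|w_0|+\nu\le\delta\omega\le\omega/4$. Therefore $y_0g(\mathbf x_0)\ge\nu$.

(c) A register or rule is named by its path through the recursion, which consists of $O(l)$ indices of $O(\lambda)$ bits each. The only nontrivial constants are the digits of the coefficients in (4.1) and (4.3). These are binomial coefficients with arguments of size $s^{O(1)}$, multiplied by powers of two. They can be computed in space $O(\log s)$, since iterated multiplication and division of integers can be done in logarithmic space (Hesse, Allender and Barrington, 2002). Each coordinate of a point is then a sum of boundedly many values of a local function. □

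## 6. SVM: Bounds on algorithmic complexity

### 6.1 Separation and learning

We measure parallel time by the depth of logspace-uniform Boolean circuits of bounded fan-in. An algorithm for grade $M$ has $M^{O(1)}$ gates and returns coefficients with $M^{O(1)}$ bits.

To evaluate a circuit, construct the data of Theorem 5.2, call the separation primitive once, and compute the sign of $g(\mathbf x_0)$. The steps outside the call use space $O(\log M)$, and hence parallel time $O(\log^2M)$. Thus we have

**Theorem 6.1:** *If separation for grade $M$ can be done in parallel time $D(M)$, then circuits of size $s$ can be evaluated in parallel time*

$$D(M)+O(\log^2M),\qquad M=\lceil s^{C\log\log s}\rceil,$$

*using $s^{O(\log\log s)}$ gates. This holds for both deterministic and randomized algorithms. If separation can be done in space $D(M)$, circuits can be evaluated in space $O(D(M)+\log M)$.*

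Uniform depth $D$ can be simulated in space $O(D+\log M)$ (Borodin, 1977). Also $M^{c'/\log\log M}=O(s^{Cc'})$ for $0<c'\le1$. Since circuit evaluation is P-complete, we obtain

**Corollary 6.2:** *If separation has a deterministic algorithm with parallel time $(\log M)^{O(1)}$, then every language in P can be decided in polylogarithmic space.*

*If, for some $c>0$, circuits of size $s$ cannot be evaluated in space $O(s^c)$, then for some $c'>0$ no deterministic algorithm for separation has space or parallel time*

$$O\big(M^{c'/\log\log M}\big).$$

The second hypothesis is unproved. For comparison, the upper bound of Williams (2025) for circuit evaluation is space $\sqrt s\,(\log s)^{O(1)}$.

**Random information:** Suppose a learning algorithm receives independent examples from any distribution supported on a data set of grade $M$. Suppose that with probability at least $2/3$ it returns $g\in G_1$ with $P(yg(\mathbf x)\le0)<1/M$. On the uniform distribution over our training set, such a $g$ separates the data. So the randomized form of Theorem 6.1 applies to learning as well.

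### 6.2 Other losses and nonlinear SVM

Rescale the points of Theorem 5.2 by a rational factor, doubling $M$ if necessary, so that $|\mathbf x_i|\le1$ and $y_i\mathbf w\cdot\mathbf x_i\ge1/M$ for a unit vector $\mathbf w$.

**Soft margins:** Let $L\ge0$ be nonincreasing, with $L(0)=1$ and $L(t)\le2/t$ for $t>0$. This includes the hinge, squared hinge, exponential and base 2 logistic losses. Consider

$$\frac1n\sum_{i=1}^nL(y_ig(\mathbf x_i))+\mu|\nabla g|^2,\qquad g\in G_1,\quad 0\le\mu\le2^{-11}M^{-5}.$$

At $g=16M^2\,\mathbf w\cdot\mathbf x$ this is at most $1/(4M)$. Any $g$ within $1/(4M)$ of the infimum therefore has empirical risk below $1/n$, and separates the data. So these problems evaluate the circuit even when solved only to inverse polynomial accuracy.

**Polynomial kernels:** Now take the kernel $(1+\mathbf x\cdot\mathbf x')^k$, with norm $\|\cdot\|$. Multiply the points by $r=1/(6kM)$, and minimize empirical hinge risk plus $\mu\|g\|^2$, where $\mu=r^2/(8M^3)$.

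The function $(M/r)\,\mathbf w\cdot\mathbf x$ has objective at most $1/(8M)$. Hence any solution of accuracy $1/(8M)$ satisfies $y_ig(\mathbf x_i)\ge3/4$ for $i\ge1$, and $\|g\|\le\sqrt2M/r$. For $|\mathbf x|\le r$, the terms of $g$ of degree two and higher total at most

$$\|g\|\Big(\sum_{j\ge2}\binom kjr^{2j}\Big)^{1/2}\le kr^2\|g\|<\frac14$$

in absolute value. Theorem 5.2(b), applied to the affine part of $g$, gives $y_0g(\mathbf x_0)\ge1/4$. So this SVM also evaluates the circuit.

### 6.3 Larger hypothesis spaces

Let $H_k$ consist of all classifiers which are functions of the signs of $k$ affine functions. It includes votes of $k$ halfspaces and decision trees with $k$ linear tests.

**Theorem 6.3:** *For each fixed $k$, a circuit and its input can be converted in space $O(\log M)$ into at most $M^{O(k)}$ examples. If the output is 1, they have grade $M^{O(k)}$. If it is 0, no member of $H_k$ classifies them all correctly.*

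**Proof:** Return to the integer points of Theorem 5.2, and assume $k\le M$. Put $\mathbf a_0=\mathbf x_0$, and $\mathbf a_i=y_i\mathbf x_i$ for $i\ge1$. Let $r=1/(2M)$, and let $A$ be the set of points $\mathbf a_i\pm r\mathbf e_j$, where the $\mathbf e_j$ are the coordinate vectors. Each has $\ell^1$ norm at most $2M^2$.

Let $Q=16k^2M^4$. The positive examples are the convex combinations of $k+1$ points of $A$ with coefficients in $Q^{-1}\mathbb Z$. Their negatives are the negative examples. All of these can be enumerated in the stated space, with a constant depending on $k$.

If the output is 1, a unit vector has inner product at least $r$ with all positive examples. Clearing denominators gives the stated grade.

If the output is 0, Theorem 5.2(b) shows that no linear function is positive on all the $\mathbf a_i$. So their convex hull contains 0, and that of $A$ contains the cube $[-r/d,r/d]^d$.

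Take affine functions $g_1,\dots,g_k$. We may assume they are nonconstant, and normalize their gradients to have $\ell^\infty$ norm 1. Put $\tau=r/(2dk)$. For $\mathbf u$ uniform in the cube, $P(|g_j(\mathbf u)|\le\tau)\le1/(2k)$. So we can fix $\mathbf u$ with all $|g_j(\mathbf u)|>\tau$.

By Carathéodory's theorem in $\mathbb R^k$, some convex combination of $k+1$ points of $A$ has the same values of $g_1,\dots,g_k$ as $\mathbf u$. Round its coefficients to $Q^{-1}\mathbb Z$, preserving their sum. These values change by at most $2(k+1)M^2/Q\le\tau$. Thus a positive example has the same signs as $\mathbf u$. The same argument for $-A$ gives a negative example with these signs. □

So for fixed $k$, the conclusions of Corollary 6.2 also hold for algorithms which fit data of grade $M$ by a member of $H_k$.

### 6.4 Example: Application to matrix games

With $\mathbf a_i$ as above, let one player choose $\pm\mathbf e_j$ and the other choose $i$, with payoff $\pm\mathbf e_j\cdot\mathbf a_i/M\in[-1,1]$. The value is

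$$v=\max_{|\mathbf w|_1\le1}\ \min_i\ \mathbf w\cdot\mathbf a_i/M .$$

By Theorem 5.2, $v=0$ if the output is 0, and $v\ge M^{-3}$ if it is 1. Thus Corollary 6.2 also holds for approximating the value of a zero-sum matrix game to inverse polynomial accuracy.

Adding 2 to every payoff gives a positive matrix $B$, with rows indexed by $i$. The packing program

$$\max\Big\{\sum_ip_i:\ \mathbf p\ge0,\ B^{\mathsf T}\mathbf p\le\mathbf 1\Big\}$$

has optimum $1/(2+v)$. So the same conclusion holds for positive linear programming to inverse polynomial relative error $\epsilon$. The parallel algorithm of Luby and Nisan (1993) for this problem takes time polynomial in $1/\epsilon$ and in the logarithm of the size.
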